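# Denoising via Self-Similarity: Untrained Convolutional Generators Do Not Need Fixed Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized convolutional generator that is fitted to a single noisy image and stopped early removes much of the noise. Existing theory explains this through fixed interpolation filters, which turn the fitted network into a linear low-pass filter. Experiments have suggested that the effect disappears in wide generators whose filters are all learned. In this paper we prove that there is a second mechanism, which needs no fixed filter: the generator finds and exploits repetitions within the image. We consider an over-parameterized ReLU generator with channel normalization and run plain gradient descent on all of its parameters. Suppose the patches of the signal are close to a set of templates whose number is polynomial in the patch size. We show that the error after early stopping vanishes as soon as the patch size and the average number of repetitions per template tend to infinity. No estimator can do with fewer repetitions. The templates are unknown and need not be smooth, separated, or of low rank, and every linear denoiser fails on this class. The proof shows that the first gradient step writes a random projection of each patch into the network, and that a polynomial of low degree can invert such a projection on an arbitrary finite set.

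## 1 Introduction

Convolutional networks can restore an image without being trained on other images. The deep image prior [UVL18] and the deep decoder [HH19] are fitted to the corrupted image alone, and they compete with BM3D [Dab+07], which searches the image for similar patches and filters them jointly.

Two explanations have been offered. Ulyanov et al. [UVL18] suggested that sharing learned filters across the image promotes self-similarity. Heckel and Soltanolkotabi [HS20a] pointed to the *fixed* filters inside upsampling layers. They proved that a wide generator with a fixed filter fits low frequencies first. They also observed that, when all filters are learned, a very wide generator fits images hardly faster than noise, and concluded that fixed filters are critical.

The estimate in their theory is approximately linear in the data, so it cannot profit from the repetition of an unknown pattern. This leaves open whether a generator fitted by gradient descent can use self-similarity at all, and whether it needs a fixed filter to denoise. We answer both questions:

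> *An over-parameterized generator with only learned filters, fitted by early-stopped gradient descent, provably denoises self-similar signals.*

The reason is a separation of time scales. For a signal made of $m$ patches that follow $N$ templates, with $N$ polynomial in the patch size:

> *The signal is fitted on a time scale of $N$ iterations, whereas fitting the noise takes at least of order $m$ iterations.*

### 1.1 Contributions and overview of results

Let $s$ be the number of pixels per patch.

- We first show that a fixed prior cannot handle self-similar signals. Already for $N=2$, every linear estimator has constant worst-case error, and so does oracle shrinkage in any fixed orthonormal basis. For arbitrary estimators, vanishing error requires both $N=o(m)$ and $\log N=o(s)$.
- We then prove that the generator meets the first of these limits. If $N\le s^{O(1)}$ and $s\to\infty$, its error vanishes whenever $N=o(m)$. The templates, their frequencies, and their arrangement are arbitrary.
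- It also meets the second limit once there are enough patches. Its error is then at most of order $\Delta+\sqrt{\log(2N)/s}$, where $\Delta$ is the error of the best approximation by $N$ templates. For separated templates we obtain polynomial rates.
- These results follow from a description of the dynamics. The output is close to a non-local filter applied to the noisy patches, with weights that the network computes from the image itself. To bound the bias of this filter we prove that any $N$ points, in any dimension, can be recovered on average from $r$ random linear measurements by a polynomial of degree $O(1+\log N/\log r)$. This holds for each fixed accuracy and large $r$.

## 2 Convolutional generators with learned filters

Throughout, the noise level $\sigma>0$ is fixed. The positive constants $c,C$, and those hidden in $\lesssim$, depend only on $\sigma$. For matrices, $\|\cdot\|$ is the operator norm.

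### 2.1 Self-similar signals and the limits of fixed filters

We cut a signal or image with $n=ms$ pixels into $m$ non-overlapping patches and store them as the rows $x_1,\dots,x_m$ of $X\in[-1,1]^{m\times s}$. We observe
$$Y=X+Z,$$
where $Z$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. We measure self-similarity by
$$\Delta_N=\min_{\theta_1,\dots,\theta_N\in[-1,1]^s}\ \frac1n\sum_{t=1}^m\min_j\|x_t-\theta_j\|^2 .$$

Repetitions need not be aligned with the grid of patches. A signal of period $N$ has $\Delta_N=0$, whatever its frequency content. Any concatenation of copies of $J$ motifs of length $\ell\ge s$ has $\Delta_N=0$ for $N=J^2\ell$. Smooth and piecewise smooth signals are included too, since in one dimension $\Delta_N\lesssim \mathrm{TV}(x)/m+N^{-2}$, where $\mathrm{TV}$ is the total variation.

**Proposition 1.** *Let $N\ge2$, and consider the worst-case risk $\frac1n\mathbb E\|\hat X-X\|_F^2$ over all signals with $\Delta_N=0$.*

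*(i) It is at least $\sigma^2/(1+\sigma^2)$ for every affine estimator. It is at least $\sigma^2/(9+\sigma^2)$ for coordinatewise shrinkage in a fixed orthonormal basis, even if the shrinkage factors are chosen optimally as a function of $X$.*

*(ii) It is at least $c\min\{1,\ N/m+(\log N)/s\}$ for every estimator.*

Part (i) applies to the linear filter that describes the generator in [HS20a]. It also applies to any network linearized around an initialization that is independent of the data.

### 2.2 The generator studied in this paper

We consider
$$G(B,V,b,W)=\mathrm{ReLU}\big(\mathrm{cn}(B)\,V+\mathbf 1b^T\big)\,W\in\mathbb R^{m\times s}.\tag{1}$$
The matrix $B\in\mathbb R^{m\times r}$ is a first layer with $m$ positions and $r$ channels. As in [HS20a], we optimize directly over the first layer. Channel normalization maps each column $w$ to $w^\circ/\sqrt{\varepsilon+\|w^\circ\|^2/m}$. Here and below, the superscript $\circ$ denotes subtraction of the mean over the $m$ positions.

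The weights $V\in\mathbb R^{r\times k}$ and $b\in\mathbb R^k$ form a $1\times1$ convolution with $k$ channels. Multiplication by $W\in\mathbb R^{k\times s}$ is a transposed convolution whose filter size and stride equal the patch size. There is no interpolation filter.

We initialize $B=0$. The entries of $V$, $b$ and $W$ are independent centered Gaussians with variances $1/r$, $1$ and $1/k^2$, respectively. We then run gradient descent on
$$\mathcal L=\tfrac12\|G(B,V,b,W)-Y\|_F^2$$
over all parameters, with the constant step size $\eta=1/(2mk)$. We write $\hat X_\tau$ for the output after $\tau+1$ steps.

This procedure has no notion of spatial proximity. In distribution, it commutes with permuting the patches and with permuting the pixels of all patches in the same way.

The nonlinearity is essential. Without it, the output has rank at most $r+1$. If the patches run equally often through the rows of a Hadamard matrix, so that $N=s$, the error is then at least $1-(r+1)/s$.

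## 3 Warmup: Early stopping for a non-local filter

We first study the filter that will turn out to describe the generator. Let $P\in\mathbb R^{r\times s}$ be a standard Gaussian matrix, independent of $Z$, with rows $p_a$. Assign to the noisy patch $y_t$ the *code*
$$h_t=\Big(1,\ \frac{\langle p_1,y_t^\circ\rangle}{\lambda_1\sqrt r},\dots,\frac{\langle p_r,y_t^\circ\rangle}{\lambda_r\sqrt r}\Big),\qquad \lambda_a^2=\frac1m\sum_t\langle p_a,y_t^\circ\rangle^2 .$$
Note that $\sum_t\|h_t\|^2=2m$. With $g\sim\mathcal N(0,I_{r+1})$, define
$$\kappa(h,h')=\mathbb E\big[\mathrm{ReLU}\langle g,h\rangle\,\mathrm{ReLU}\langle g,h'\rangle\big],\qquad K=[\kappa(h_t,h_{t'})]_{t,t'},\qquad S_\tau=I-\Big(I-\frac K{2m}\Big)^\tau .$$
Each row of $S_\tau Y$ combines noisy patches from the entire image. The weights depend on the codes of the patches and not on their locations.

A *decoder* is a map $F(h)=\mathbb E[w(g)\,\mathrm{ReLU}\langle g,h\rangle]$ with values in $\mathbb R^s$. Let $\|F\|_\kappa^2$ be the smallest value of $\mathbb E\|w(g)\|^2$ among its representations. This is the squared norm in the reproducing kernel Hilbert space of $\kappa$, summed over the $s$ coordinates.

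**Proposition 2.** *Let $F$ be any decoder, possibly depending on $X$, $Z$ and $P$, and put $\mathrm{err}(F)=\frac1n\mathbb E\sum_t\|F(h_t)-x_t\|^2$. Then for all $\tau\ge1$,*
$$\frac1n\mathbb E\|S_\tau Y-X\|_F^2\le 3\,\mathrm{err}(F)+\frac{3\,\mathbb E\|F\|_\kappa^2}{s\tau}+3\sigma^2\Big(\frac rs+\frac{\tau}{2m}\Big).$$

Thus little noise is fitted while $r\ll s$ and $\tau\ll m$. The signal is fitted within this time if some decoder of small norm maps the noisy codes to the clean patches. Constructing such a decoder is the main difficulty.

## 4 Dynamics of gradient descent on generators with learned filters

In the three theorems of this section, $X\in[-1,1]^{m\times s}$ is arbitrary, $\tau\ge1$, $\delta\in(0,1)$, and
$$2\le r\le\min\{m,s\},\qquad k\ge(n\tau/\delta)^C,\qquad 0<\varepsilon\le k^{-4}.\tag{2}$$
There is no upper limit on the number of channels $k$.

**Theorem 1 (Denoising with few repetitions).** *For all integers $N\ge1$ and $1\le q\le r^{1/8}$, with probability at least $1-\delta$,*
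$$\frac1n\|\hat X_\tau-X\|_F^2\le\frac C\delta\Bigg[\underbrace{q\Delta_N+\frac1q+\frac{1+(\log N)/q}{\log r}+(2q)^{Cq}\frac N\tau}_{\text{signal not yet fitted}}+\underbrace{\frac rs+\frac\tau m}_{\text{noise already fitted}}\Bigg].$$

The numbers $q$ and $N$ appear only in the analysis. The network does not use them.

**Corollary 1.** *Let $s\to\infty$ and $m/N\to\infty$. Choose $r=\min\{\lfloor\sqrt s\rfloor,m\}$, $\tau=\lceil\sqrt{Nm}\,\rceil$, $k\ge n^C$ and $0<\varepsilon\le k^{-4}$. Then $\frac1n\|\hat X_\tau-X\|_F^2\to0$ in probability in each of the following cases:*

*(a) $N\le s^{O(1)}$ and $\Delta_N\to0$;*

*(b) $\log N\le s^{o(1)}$, $m\ge N^{1+\gamma}$ for a fixed $\gamma>0$, and $\Delta_N=0$.*

In case (a), every stopping time with $N\ll\tau\ll m$ works. By Proposition 1, the condition $m/N\to\infty$ is necessary for any estimator, and linear estimators fail however large $m/N$ is. The number of templates may far exceed their dimension, so the patches need not lie near a subspace of small dimension.

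The next result requires more patches, but allows $\log N$ to be almost as large as $s$.

**Theorem 2 (Denoising with many repetitions).** *For every $N\ge1$, with probability at least $1-\delta$,*
$$\frac1n\|\hat X_\tau-X\|_F^2\le\frac C\delta\Big[\Delta_N+\frac{\log(2N)}r+\frac{e^{Cr}}\tau+\frac rs+\frac\tau m\Big].$$
*If $X$ has at most $N$ distinct patches, at pairwise distance at least $\gamma\sqrt s$ for some $\gamma\in(0,1]$, then the first two terms may be replaced by $Ne^{-c\gamma^2r}$.*

For $r\asymp\sqrt{s\log(2N)}$, $\tau\asymp\sqrt m$ and large $m$, the bound is of order $\Delta_N+\sqrt{\log(2N)/s}$. So the generator denoises every signal whose patches can be compressed at vanishing rate and distortion. This matches the second necessary condition in Proposition 1(ii). For separated templates and fixed $\gamma$, the choice $r\asymp\log(Ns)$ gives an error of order $\log(Ns)/s$ as soon as $m\ge(Ns)^{C/\gamma^2}$.

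Both theorems rest on the following description of the iterates.

**Theorem 3 (The generator acts as a non-local filter).** *One can couple the initialization with a standard Gaussian matrix $P$, independent of $Z$, such that with probability at least $1-\delta$,*
$$\|\hat X_\tau-S_\tau Y\|_F\le\frac{3\sqrt n+\|Y\|_F}{\sqrt\tau}.$$

The mechanism is as follows. At $B=0$, channel normalization has a large derivative. The first update of $B$ is therefore large, and it is a random projection of the noisy patches. Once $B$ is large, the same normalization makes its gradient negligible. The network thus stores the codes $h_t$ in its first layer and spends the remaining steps learning to decode them.

To obtain Theorem 1 from Proposition 2, we need a decoder whose squared norm is of order $Ns$ for fixed $q$. We do not try to identify the template of a patch, since templates may cluster at many scales. Instead we form tensor products of independent projections of the templates and track the entropy of their Gram matrix. If one more projected factor cannot stand in for the template itself, then that factor raises the entropy by an amount of order $\log r$. The expected entropy never exceeds $\log N$, so a few factors suffice.

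### 4.1 Scope of the results

Our results use a first layer initialized at zero, a small $\varepsilon$, and a single transposed convolution with a large filter. They do not contradict the experiments of [HS20a], which concern deep generators with small filters and a standard initialization. They show that learned filters and very large width do not in themselves prevent denoising. Whether the same mechanism operates in practical deep architectures is not settled here.

Theorem 1 is sharp in the number of repetitions needed for the error to vanish, but its rate is logarithmic, and we do not claim a minimax rate. The regime in which $N/m$ and $(\log N)/s$ both tend to zero slowly is also left open.

## 5 Related literature

The analysis of fixed filters in [HS20a] was extended to compressive sensing in [HS20b], and to the discrepancy principle with optimal rates in [JJ24]. These works compare the network with a linear model that is independent of the data; see [ABDK26] for a recent account. Further experiments on the role of fixed upsampling appear in [Liu+23].

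The closest work is by Tachella, Tang and Davies [TTD21]. They showed that a wide network that receives the noisy image *as its input* acts as an iterated non-local filter. They also argued, heuristically and by experiment, that Adam can move information about the image into the hidden layers. In our setting the image enters only through the loss, the optimizer is gradient descent, and we prove error bounds that account for the dependence of the filter on the noise. To our knowledge, these are the first guarantees based on self-similarity for an untrained generator fitted by gradient descent.

Explicit patch methods go back to [BCM05, Dab+07], and non-local means was analyzed in [ASW12]. Zafari et al. [ZCJ25] fit a compression network to the patches of one noisy image. Their error bounds concern a code that is fixed in advance.

Several of our ingredients have precedents.

- A gradient at the zero latent vector serves as an encoder in [BW21]. One large step followed by regression is analyzed in [Ba+22, DLS22], and the effect of normalization on step sizes in [ALL19].
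- Proposition 2 adapts the usual analysis of early stopping [YRC07].
- Lemma 2 is related in spirit to the dimension counting in [DK20] and to the entropy increments in correlation rounding [RT12]. Unbiased polynomial estimates of tensor powers are used for Gaussian mixtures in [LL22].

## A Proofs of the main results

The denoising theorems follow from the existence of good decoders, which we prove in Appendix D.

**Theorem 4.** *Let $2\le r\le\min\{m,s\}$ and $N\ge1$.*

*(i) For each integer $1\le q\le r^{1/8}$ there is a decoder with*
$$\|F\|_\kappa^2\le(2q)^{Cq}Ns,\qquad \mathrm{err}(F)\lesssim \epsilon_q:=q\Delta_N+\frac1q+\frac{1+(\log N)/q}{\log r}.$$

*(ii) There is a decoder with*
$$\|F\|_\kappa^2\le e^{Cr}s,\qquad \mathrm{err}(F)\lesssim\Delta_N+\frac{\log(2N)}r+\frac1s+\frac1m .$$
*In the separated case of Theorem 2, the first two terms may be replaced by $Ne^{-c\gamma^2r}$.*

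**Proof of Theorems 1 and 2.** Insert these decoders into Proposition 2. By Theorem 3, applied with $\delta/2$,
$$\|\hat X_\tau-X\|_F^2\le2\|S_\tau Y-X\|_F^2+2(3\sqrt n+\|Y\|_F)^2/\tau$$
with probability at least $1-\delta/2$. The last term has expectation at most $Cn/\tau$. Markov's inequality for the right-hand side gives both theorems. ∎

**Proof of Corollary 1.** We have $r\to\infty$, $r/s\to0$, $\tau/m\to0$ and $N/\tau\to0$. In case (a), $\log N/\log r$ is bounded, and we let $q\to\infty$ sufficiently slowly.

In case (b), we may assume $N>s$, by (a). Take $q=\lfloor c'\log N/\log\log N\rfloor$, with $c'>0$ so small that $(2q)^{Cq}\le N^{\gamma/4}$. Eventually $q\le r^{1/8}$. Moreover $N/\tau\le N^{-\gamma/2}$ and $\log\log N/\log r\to0$. Hence all terms in Theorem 1 vanish. ∎

## B The dynamics of gradient descent (proof of Theorem 3)

We write $O^*(\xi)$ for a quantity of Frobenius norm at most $(n\tau/\delta)^{C'}\xi$, where $C'$ does not depend on the constant in (2). In this appendix, subscripts on parameters denote iterations. Let $\Phi_j=\mathrm{ReLU}(\mathrm{cn}(B_j)V_j+\mathbf 1b_j^T)$.

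**Step I: The first update stores the codes.** At $B_0=0$, all rows of the output are equal, and the derivative of $\mathrm{cn}$ is $\varepsilon^{-1/2}$ times the centering map. With $D_0=\mathrm{diag}(1_{b_0>0})$, this gives
$$B_1=\eta\,\varepsilon^{-1/2}\,Y^\circ(V_0D_0W_0)^T .$$
Set $P=k(V_0D_0V_0^T)^{-1/2}V_0D_0W_0$. If the inverse does not exist, draw $P$ independently. The matrix $(V_0D_0V_0^T)^{-1/2}V_0D_0$ has orthonormal rows, so $P$ is standard Gaussian and independent of $(V_0,b_0,Z)$.

Let $H_{ta}=\langle p_a,y_t^\circ\rangle/\lambda_a$ and $\Phi=\mathrm{ReLU}(HV_0+\mathbf 1b_0^T)$. Given $H$, the columns of $\Phi$ are i.i.d. with second moment matrix $K$. With probability at least $1-\delta$, all of the following hold:

- $Y$, $P$, $V_0/\sqrt k$ and all $1/\lambda_a$ are $O^*(1)$;
- $\|b_0\|^2\le2k$ and $\|W_0\|_F^2\le2s/k=4\eta n$;
- $\frac{2r}kV_0D_0V_0^T=I+O^*(k^{-1/2})$ and $\frac1k\Phi\Phi^T=K+O^*(k^{-1/2})$.

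For $1/\lambda_a$, use $\sqrt m\,\lambda_a\ge|\langle p_a,y_1^\circ\rangle|$ and the fact that, given $P$, this inner product is Gaussian with variance at least $\sigma^2\|p_a\|^2/2$. The other bounds follow from the inequalities of Markov and Chebyshev. We work on this event.

We obtain $B_1=\alpha\,(Y^\circ P^T+O^*(k^{-1/2}))$ with $\alpha=\eta/\sqrt{2rk\varepsilon}$. By (2), $1/\alpha=O^*(k^{-1/2})$. The derivative of $\mathrm{cn}$ at a column $w$ has norm at most $\sqrt m/\|w^\circ\|$. Hence, whenever $\|B-B_1\|_F\le1$,
$$\mathrm{cn}(B)=H+O^*(k^{-1/2}),\qquad\|\mathrm{cn}'(B)\|=O^*(k^{-1/2}).\tag{3}$$

**Step II: The hidden layers stay put.** We show by induction that $\|B_j-B_1\|_F\le1$ and $\|(V_j,b_j)-(V_0,b_0)\|_F\le1$ for $1\le j\le\tau+1$.

Suppose this holds for $1\le j\le j_0$, where $0\le j_0\le\tau$. For these $j$, (3) gives $\Phi_j=\Phi+O^*(1)$. Since $\operatorname{tr}K=m$, it follows that $\eta\|\Phi_j\|^2\le1$. Also $\eta\|\Phi_0\|^2\le\eta m\|b_0\|^2\le1$. The update
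$$W_{j+1}=(I-\eta\Phi_j^T\Phi_j)W_j+\eta\Phi_j^TY\tag{4}$$
therefore yields $\|W_{j+1}\|_F\le\|W_j\|_F+\sqrt\eta\,\|Y\|_F$ for $0\le j\le j_0$. Thus $W_j=O^*(k^{-1/2})$, and the residuals are $O^*(1)$.

Consequently, the gradients with respect to $(V,b)$ are $O^*(k^{-1/2})$. By (3), so are the gradients with respect to $B$ for $j\ge1$. Summed over at most $\tau+1$ steps, the displacements are $O^*(k^{-3/2})$, which is at most one. This closes the induction.

**Step III: Comparison with the filter.** Let $W'_j$ follow (4) with $\Phi$ in place of $\Phi_j$, starting from $W_1'=W_1$. This iteration is non-expansive, and at $W_j$ the two updates differ by $O^*(1/k)$. Hence $W_{\tau+1}-W'_{\tau+1}=O^*(1/k)$, and
$$\hat X_\tau=\Phi W'_{\tau+1}+O^*(k^{-1/2})=S_\tau Y+(I-\eta\Phi\Phi^T)^\tau\Phi W_1+O^*(k^{-1/2}).$$
Since $\xi(1-\xi)^{2\tau}\le1/(2\tau)$ on $[0,1]$, the middle term has norm at most
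$$\|W_1\|_F/\sqrt{2\eta\tau}\le(2\sqrt n+\|Y\|_F)/\sqrt{2\tau}.$$
By (2), the last term has norm at most $1/\sqrt\tau$. ∎

## C Inverting a random projection

### C.1 The normalized projection

The normalizations $\lambda_a$ depend on the noise, so we compare them with their conditional means. Put $\sigma_m^2=\sigma^2(1-1/m)$, so that $z_t^\circ\sim\mathcal N(0,\sigma_m^2I)$. Define
$$\Sigma=\frac1m\sum_tx_t^\circ x_t^{\circ T}+\sigma_m^2I,\qquad\bar\lambda_a^2=p_a^T\Sigma p_a=\mathbb E[\lambda_a^2\mid P],\qquad\rho_a=p_a/\bar\lambda_a .$$
The vectors $\rho_a$ are i.i.d. and independent of $Z$. Let $R$ be the matrix with these rows, and set
$$M=\mathbb E\rho_a\rho_a^T,\qquad\beta^2=1+\sigma_m^2\operatorname{tr}M,\qquad\nu(x)^2=\beta^2+x^TMx .$$
With $u_t=Ry_t^\circ$ and $\Lambda=\mathrm{diag}(\lambda_a/\bar\lambda_a)$, the codes are $h_t=(1,\Lambda^{-1}u_t/\sqrt r)$. Define the events
$$\mathcal E_1=\{\sigma_m^2RR^T\preceq36I\},\qquad\mathcal E=\mathcal E_1\cap\{\|\Lambda-I\|\le1/2\}.$$

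**Lemma 1.**

*(i) The variable $\langle\rho_a,x\rangle$ has sub-Gaussian norm at most $C\|x\|/\sqrt s$, and $cI\preceq sM\preceq CI$. Moreover $1\le\beta^2\le2$, and $\nu(x)\le C$ for $\|x\|\le2\sqrt s$.*

*(ii) $\mathbb P(\mathcal E^c)\lesssim1/s+1/m$.*

*(iii) For each $t$, we have $\big|\|h_t\|^2-\nu(x_t^\circ)^2\big|\le Cr^{-1/4}$ with probability at least $1-Ce^{-c\sqrt r}$.*

*Proof.* (i) Write $\rho_a=\hat p/\sqrt{\hat p^T\Sigma\hat p}$ with $\hat p$ uniform on the unit sphere. The denominator is at least $\sigma_m$, which gives all the upper bounds. By Cauchy–Schwarz,
$$x^TMx\ge\frac{(\mathbb E|\langle\hat p,x\rangle|)^2}{\mathbb E\,\hat p^T\Sigma\hat p}\ge \frac{c\|x\|^2}{s(1+\sigma^2)} .$$

(ii) With probability at least $1-Ce^{-cs}$, we have $\|P\|\le3\sqrt s$ and $\|p_a\|\ge\sqrt s/2$ for all $a$. Since $\bar\lambda_a\ge\sigma_m\|p_a\|$, this implies $\mathcal E_1$.

Given $P$, the ratio $\lambda_a/\bar\lambda_a$ is a $\sqrt{2/m}$-Lipschitz function of a standard Gaussian vector and has second moment one. Therefore
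$$\mathbb P(\|\Lambda-I\|>\xi)\le Cre^{-cm\xi^2}.\tag{5}$$
Take $\xi=1/2$ and use $r\le m$.

(iii) We have $\mathbb E[1+y_t^{\circ T}My_t^\circ]=\nu(x_t^\circ)^2$. By (i) and the concentration of Gaussian quadratic forms, the deviation from this mean exceeds $r^{-1/4}$ with probability at most $Ce^{-cs/\sqrt r}$. Otherwise $\|y_t^\circ\|^2\le Cs$. Then, given $Z$, Bernstein's inequality shows that $\|u_t\|^2/r$ is within $r^{-1/4}$ of $y_t^{\circ T}My_t^\circ$, except with probability $Ce^{-c\sqrt r}$. Finally, apply (5) with $\xi=r^{-1/4}/2$. ∎

### C.2 The entropy argument

For a set $I$ of row indices, $v\in\mathbb R^r$ and $x\in\mathbb R^s$, define
$$f_I(v)=\big(\beta,\ v_I/\sqrt{|I|}\big),\qquad e(x)=(\beta,\ M^{1/2}x)/\nu(x).$$
The vector $e(x)$ has unit norm, and $f_I(Rx)/\nu(x)$ is a random sketch of it. Let $d\ge2$ be a power of two, and let $I_1,\dots,I_q$ be disjoint blocks of $d$ rows. Put
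$$A_i(v)=f_{I_1}(v)\otimes\dots\otimes f_{I_i}(v),\qquad\hat A_i(x)=A_i(Rx)/\nu(x)^i,\qquad A_0=1 .$$
For $\|x\|,\|x'\|\le2\sqrt s$, independence of the rows and Lemma 1(i) give
$$\mathbb E\langle\hat A_i(x),\hat A_i(x')\rangle=\langle e(x),e(x')\rangle^i,\qquad\mathbb E\|\hat A_i(x)\|^4\le(1+C/d)^i.\tag{6}$$

The following lemma says that, for some $i$, a contraction can exchange the last sketch for the vector itself.

**Lemma 2.** *Let $\vartheta_1,\dots,\vartheta_N\in\mathbb R^s$ have norm at most $2\sqrt s$, and let $\mu$ be a probability vector. There are a deterministic index $0\le i<q$ and a matrix $Q$, depending only on the rows in $I_1,\dots,I_{i+1}$, such that $\|Q\|\le1$, $\|Q\|_F^2\le N$, and*
$$\mathbb E\sum_j\mu_j\big\|Q\hat A_{i+1}(\vartheta_j)-e(\vartheta_j)\otimes\hat A_i(\vartheta_j)\big\|^2\lesssim\frac{1+(\log N)/q}{\log d}.$$

*Proof.* For positive semidefinite matrices, let
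$$\mathrm{Ent}(U)=-\operatorname{tr}U\log U,\qquad D(U\Vert U')=\operatorname{tr}(U\log U-U\log U'-U+U').$$
We use four standard facts.

1. $\mathrm{Ent}$ is concave, and the matrix square root is operator concave.
2. $D$ is jointly convex [Lin74]. Being homogeneous, it is also jointly subadditive.
3. If $\Omega\succeq0$ has unit diagonal, then the eigenvalues of the entrywise product $U\odot\Omega$ are majorized by those of $U$ [BS85]. Hence $\mathrm{Ent}(U\odot\Omega)\ge\mathrm{Ent}(U)$.
4. $D(U\Vert U')\ge\|\sqrt U-\sqrt{U'}\|_F^2$. This follows by expanding in the two eigenbases and using $a\log(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$.

Let $\Gamma_i$ be the Gram matrix of the $N$ vectors $\sqrt{\mu_j}\hat A_i(\vartheta_j)$. Then $\mathrm{Ent}(\Gamma_0)=0$ and $\operatorname{tr}\mathbb E\Gamma_i=1$. By concavity,
$$\mathbb E\,\mathrm{Ent}(\Gamma_q)\le\log N.\tag{7}$$
For a single row $\rho$, let $\Omega(\rho)$ be the positive semidefinite matrix with entries
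$$\Omega(\rho)_{jj'}=\frac{\beta^2+\langle\rho,\vartheta_j\rangle\langle\rho,\vartheta_{j'}\rangle}{\nu(\vartheta_j)\nu(\vartheta_{j'})}.$$
Let $\Gamma_{i,l}$ be the average of $\Gamma_i\odot\Omega(\rho)$ over the first $2^l$ rows of $I_{i+1}$. For $l=\log_2d$, this is $\Gamma_{i+1}$.

**Step I: One row loses little entropy.** Condition on the first $i$ blocks. Let $\rho$ be the first row of $I_{i+1}$ and put $w_j=\Omega(\rho)_{jj}>0$. Then $\mathbb Ew_j=1$ and $\mathbb Ew_j\log w_j\le\mathbb Ew_j^2\le C$.

Put $E_j=\mu_j\hat A_i(\vartheta_j)\hat A_i(\vartheta_j)^T$. The matrix $\sum_jw_jE_j$ has the same nonzero eigenvalues as $\mathrm{diag}(\sqrt w)\,\Gamma_i\,\mathrm{diag}(\sqrt w)$. Fact 3, applied to $\Omega(\rho)$ rescaled to unit diagonal, gives $\mathrm{Ent}(\Gamma_{i,0})\ge\mathrm{Ent}(\sum_jw_jE_j)$. By Fact 2,
$$\mathrm{Ent}(\Gamma_i)-\mathbb E\,\mathrm{Ent}\Big(\sum_jw_jE_j\Big)=\mathbb E\,D\Big(\sum_jw_jE_j\,\Big\Vert\sum_jE_j\Big)\le\sum_j\operatorname{tr}(E_j)\,\mathbb Ew_j\log w_j\le C\operatorname{tr}\Gamma_i .$$
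Removing the conditioning, we get $\mathbb E\,\mathrm{Ent}(\Gamma_{i,0})\ge\mathbb E\,\mathrm{Ent}(\Gamma_i)-C$.

**Step II: Doubling the rows gains entropy unless the sketch is accurate.** Condition again on the first $i$ blocks. Then $\Gamma_{i,l+1}=\bar U=(U+U')/2$, where $U=\Gamma_{i,l}$ and $U'$ is an independent copy. By Fact 4,
$$\mathrm{Ent}(\bar U)-\frac{\mathrm{Ent}(U)+\mathrm{Ent}(U')}2=\frac{D(U\Vert\bar U)+D(U'\Vert\bar U)}2\ge\frac14\big\|\sqrt U-\sqrt{U'}\big\|_F^2 .$$
Let $\Gamma_i^*=\mathbb EU$. This is the Gram matrix of the vectors $\sqrt{\mu_j}\,e(\vartheta_j)\otimes\hat A_i(\vartheta_j)$. Since $\sqrt{\Gamma_i^*}\succeq\mathbb E\sqrt U\succeq0$,
$$\mathbb E\big\|\sqrt U-\sqrt{\Gamma_i^*}\big\|_F^2\le2\operatorname{tr}\Gamma_i^*-2\big\|\mathbb E\sqrt U\big\|_F^2=\mathbb E\big\|\sqrt U-\sqrt{U'}\big\|_F^2 .$$
Unconditionally, the doubling therefore raises the expected entropy by at least $\delta_{i,l}/4$, where $\delta_{i,l}=\mathbb E\|\sqrt{\Gamma_{i,l}}-\sqrt{\Gamma_i^*}\|_F^2$.

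**Step III: Some doubling gains little.** Summing Steps I and II and using (7), we find
$$\sum_{i<q}\ \sum_{l<\log_2d}\delta_{i,l}\le4(\log N+Cq).$$
Fix $(i,l)$ with $\delta_{i,l}\le4(\log N+Cq)/(q\log_2d)$.

**Step IV: Construction of $Q$.** Split $I_{i+1}$ into $d'=d/2^l$ sets $J$ of $2^l$ rows each. Let $\mathsf F_J$ and $\mathsf G$ be the matrices with the $N$ columns
$$\sqrt{\mu_j}\,\hat A_i(\vartheta_j)\otimes\frac{f_J(R\vartheta_j)}{\nu(\vartheta_j)}\qquad\text{and}\qquad\sqrt{\mu_j}\,e(\vartheta_j)\otimes\hat A_i(\vartheta_j),$$
respectively. Take polar decompositions $\mathsf F_J=O_J(\mathsf F_J^T\mathsf F_J)^{1/2}$ and $\mathsf G=O\sqrt{\Gamma_i^*}$. Then $Q_J=OO_J^T$ is a contraction of rank at most $N$. Given the first $i$ blocks, $\mathsf F_J^T\mathsf F_J$ has the same law as $\Gamma_{i,l}$. Hence $\mathbb E\|Q_J\mathsf F_J-\mathsf G\|_F^2\le\delta_{i,l}$.

A linear isometry maps $f_{I_{i+1}}(v)$ to the concatenation of the vectors $f_J(v)/\sqrt{d'}$. Let $Q$ be this isometry, acting on the last tensor factor, followed by the block row matrix $[Q_J]_J/\sqrt{d'}$. Then $\|Q\|\le1$ and $\|Q\|_F^2\le N$. The vectors $\sqrt{\mu_j}\,Q\hat A_{i+1}(\vartheta_j)$ are the columns of $\frac1{d'}\sum_JQ_J\mathsf F_J$, so the error bound follows by convexity. ∎

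## D Construction of the decoders (proof of Theorem 4)

Outside $\mathcal E$ we take $F=0$. By Lemma 1(ii), this contributes at most $C(1/s+1/m)$ to $\mathrm{err}(F)$. Let $\theta_1,\dots,\theta_N$ attain $\Delta_N$. Let $\bar x$ be the mean patch, and write $\theta_j^\circ=\theta_j-\bar x$ and $\nu_t=\nu(x_t^\circ)$.

### D.1 Proof of part (i)

We may assume that $r$ exceeds a large constant, since otherwise $F=0$ suffices. Let $d$ be the largest power of two with $d\le r/q^3$. Then $d\ge r^{5/8}/2$. In particular, $\log d\gtrsim\log r$ and $\sqrt{q/d}\lesssim1/q$.

**Step I: A polynomial inverse for clean projections.** Apply Lemma 2 to the vectors $\theta_j^\circ$, with $\mu_j$ the fraction of patches assigned to $\theta_j$. Put
$$E(x)=Q\hat A_{i+1}(x)-e(x)\otimes\hat A_i(x).$$
By (6), replacing $x$ with $x'$ changes each of $\hat A_{i+1}(x)$ and $e(x)\otimes\hat A_i(x)$, in mean square, by
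$$2-2\langle e(x),e(x')\rangle^{i+1}\le q\|e(x)-e(x')\|^2\lesssim q\|x-x'\|^2/s .$$
Since $Q$ is a contraction, it follows that $\frac1m\sum_t\mathbb E\|E(x_t^\circ)\|^2\lesssim\epsilon_q$.

Let $L$ delete the first coordinate of a vector in $\mathbb R^{s+1}$ and then apply $M^{-1/2}$. Then $Le(x)=x/\nu(x)$ and $\|L\|\lesssim\sqrt s$. Define the polynomial map
$$\varphi(v)=L\,\big(I\otimes A_i(v)^T\big)\,Q\,A_{i+1}(v).$$
It satisfies
$$\frac{\varphi(Rx)}{\nu(x)^{2i}}-x=\nu(x)\,L\Big[\big(I\otimes\hat A_i(x)^T\big)E(x)+\big(\|\hat A_i(x)\|^2-1\big)e(x)\Big].$$
By (6), $\mathbb E(\|\hat A_i(x)\|^2-1)^2\lesssim q/d$ and $\mathbb E\|E(x)\|^4\lesssim1$. Cauchy–Schwarz gives
$$\mathbb E\big[\|\hat A_i(x)\|^2\|E(x)\|^2\big]\le\mathbb E\|E(x)\|^2+C\sqrt{q/d}.$$
With $v_t=Rx_t^\circ$, we conclude that
$$\frac1n\sum_t\mathbb E\big\|\nu_t^{-2i}\varphi(v_t)-x_t^\circ\big\|^2\lesssim\epsilon_q.\tag{8}$$

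**Step II: Averaging over blocks.** Reserve $q^2$ blocks of $d$ rows for each of the $i+1$ tensor factors, all disjoint. This is possible because $q^3d\le r$. Each choice $\omega\in[q^2]^{i+1}$ of one block per factor gives a polynomial $\varphi_\omega$ as in Step I, with the same index $i$. Let $\bar\varphi$ be the average of the $\varphi_\omega$. By convexity, (8) holds for $\bar\varphi$.

We claim that $\bar\varphi$ is stable under complex noise. Let $w\in\mathbb C^r$ be independent of $R$, with i.i.d. $\mathcal N(0,36)$ real and imaginary parts. The claim is that
$$\nu_t^{-4i}\,\mathbb E\|\bar\varphi(v_t+w)-\bar\varphi(v_t)\|^2\lesssim s/q,\qquad\mathbb E\|\bar\varphi(v_t+w)\|^4\le C^qs^2.\tag{9}$$

For a block $I$ reserved for one of the first $i$ factors, put $\chi_I(v)=f_I(v)f_I(v)^T/\nu_t^2$, with no complex conjugation. For a block reserved for the last factor, put $\chi_I(v)=f_I(v)/\nu_t$. Then $\nu_t^{-2i}\varphi_\omega$ is a multilinear function $\Psi_\omega$ of the $i+1$ arguments $\chi_I$ selected by $\omega$. Since $\|Q\|\le1$,
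$$\|\Psi_\omega(\chi_1,\dots,\chi_{i+1})\|\le C\sqrt s\prod_l\|\chi_l\|_*,\tag{10}$$
where $\|\cdot\|_*$ is the nuclear norm. This is immediate for arguments of rank one, and follows in general from the singular value decomposition. As the blocks are independent and $\mathbb E\|\chi_I(v_t+w)\|_*^4\le C$, the second bound in (9) follows.

For the first bound, write $\chi_I(v_t+w)=\chi_I(v_t)+\xi_I$. Since $\mathbb Ew=0$ and $\mathbb Eww^T=0$, the $\xi_I$ are centered and independent given $R$. Moreover, $\mathbb E\|\xi_I\|_*^2\le C$ and $\mathbb E\|\chi_I(v_t)\|_*^2\le1+C/d$. By multilinearity,
$$\nu_t^{-2i}\big(\bar\varphi(v_t+w)-\bar\varphi(v_t)\big)=\sum_{\emptyset\ne J\subseteq[i+1]}q^{-2|J|}\sum_{\omega_J}T_{J,\omega_J}.$$
Here $T_{J,\omega_J}$ is the value of $\Psi_\omega$ with arguments $\xi_I$ in the positions $J$ and $\chi_I(v_t)$ elsewhere, averaged over the entries of $\omega$ outside $J$.

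Given $R$, distinct terms are orthogonal, because some $\xi_I$ occurs in exactly one of them. By (10), convexity and independence of the blocks,
$$\mathbb E\|T_{J,\omega_J}\|^2\lesssim s\,C^{|J|}(1+C/d)^q\lesssim s\,C^{|J|}.$$
The second moment of the sum is therefore at most $Cs\big((1+C/q^2)^q-1\big)\lesssim s/q$. This proves (9).

**Step III: Compensating for the actual noise.** On $\mathcal E_1$, let $\zeta$ be a complex Gaussian vector whose real and imaginary parts are centered and independent, with covariances $36I-\sigma_m^2RR^T$ and $36I$. Define
$$\psi(u)=\mathbb E_\zeta\,\bar\varphi(u+\zeta).$$
This is a real polynomial, because the law of $\zeta$ is invariant under conjugation. Given $R$, the vector $u_t+\zeta=v_t+Rz_t^\circ+\zeta$ has the law of $v_t+w$. Jensen's inequality, (8) and (9) yield
$$\frac1n\sum_t\mathbb E\,1_{\mathcal E_1}\big\|\nu_t^{-2i}\psi(u_t)-x_t^\circ\big\|^2\lesssim\epsilon_q,\qquad\mathbb E\,1_{\mathcal E_1}\|\psi(u_t)\|^4\le C^qs^2 .$$

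We next replace $\nu_t$ with $\|h_t\|$. On the event of Lemma 1(iii), $(\nu_t/\|h_t\|)^{2i}=1+O(1/q)$, since $q^2\le r^{1/4}$. On its complement we use $\|h_t\|\ge1$, the fourth moment bound and Cauchy–Schwarz. The contribution per patch is at most $sC^qe^{-c\sqrt r}\lesssim s/q$. Thus
$$\frac1n\sum_t\mathbb E\,1_{\mathcal E}\Big\|\bar x+\frac{\psi(u_t)}{\|h_t\|^{2i}}-x_t\Big\|^2\lesssim\epsilon_q.\tag{11}$$

**Step IV: The size of the coefficients.** Let $\ell=2i+1<2q$. Each $\varphi_\omega(v)$ is a linear map applied to a tensor product of $\ell$ vectors $f_I(v)$. The entries of this map are those of $(L\otimes I)Q$, so its Frobenius norm is at most $C\sqrt{sN}$.

On $\mathcal E$, the vector $f_I(u_t+\zeta)$ is the image of $h_t$ under a linear map that does not depend on $t$. Since $r/d\le2q^3$, this map has norm at most $Cq^{3/2}(1+\|\zeta\|/\sqrt r)$. Also $\mathbb E(1+\|\zeta\|/\sqrt r)^\ell\le(C\ell)^\ell$. Averaging over $\omega$ and $\zeta$, we obtain a real linear map $T$ with
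$$\psi(u_t)=Th_t^{\otimes\ell}\quad\text{for all }t,\qquad\|T\|_F^2\le(2q)^{Cq}Ns .$$
The estimate in (11) is therefore $F_0(h_t)$, where $h^{(0)}$ denotes the first coordinate of $h$ and
$$F_0(h)=\bar x\,h^{(0)}+\frac{Th^{\otimes\ell}}{\|h\|^{\ell-1}}.$$

**Step V: Representation by ReLU features.** Let $\varrho$ be the cosine of the angle between $h$ and $h'$. By [CS09],
$$\kappa(h,h')=\|h\|\|h'\|\Big(\frac\varrho4+\frac{\sqrt{1-\varrho^2}+\varrho\arcsin\varrho}{2\pi}\Big).$$
The bracket has second derivative $(1-\varrho^2)^{-1/2}/(2\pi)$. Its Taylor coefficients are nonnegative, and the coefficient of even order $p\ge2$ is at least $1/(2\pi p^3)$. Consequently, for even $p\ge2$ and every linear map $T'$,
$$\big\|h\mapsto T'h^{\otimes p}/\|h\|^{p-1}\big\|_\kappa^2\le2\pi p^3\|T'\|_F^2.\tag{12}$$

Both terms of $F_0$ have odd order. We correct the parity with the odd polynomial
$$\phi(\xi)=\xi\sum_{j<q}\binom{2j}j4^{-j}(1-\xi^2)^j .$$
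For $0<\xi\le1$, the corresponding infinite series equals one, and the weights $\binom{2j}j4^{-j}$ decrease. Hence $0\le1-\phi(\xi)\le(1-\xi^2)^q$. The absolute values of the coefficients of $\phi$ sum to at most $2^q$.

Set $F(h)=\phi(h^{(0)}/\|h\|)\,F_0(h)$. This is a linear combination of maps as in (12) with $p\le4q$, so $\|F\|_\kappa^2\le(2q)^{Cq}Ns$. Finally,
$$\|F(h_t)-x_t\|^2\le2\|F_0(h_t)-x_t\|^2+2s\big(1-\|h_t\|^{-2}\big)^q\le2\|F_0(h_t)-x_t\|^2+\frac{2s\|h_t\|^2}q .$$
Sum over $t$, and use $\sum_t\|h_t\|^2=2m$ together with (11). ∎

### D.2 Proof of part (ii)

Let $H_t=\Lambda^{-1}u_t$, so that $h_t=(1,H_t/\sqrt r)$. Let $g\sim\mathcal N(0,I_r)$ be independent of everything else. By Lemma 1(i) and the definition of $\mathcal E$,
$$\mathbb P\big(\mathcal E,\ \|H_t\|^2+\|g\|^2>\xi r\big)\le Ce^{-c\xi r}\qquad\text{for all }\xi\ge C.\tag{13}$$

**Step I: A smoothed nearest-template rule.** Let $\hat\theta(u)$ be a template $\theta_j$ that minimizes $\|u-R\theta_j^\circ\|$. For a large constant $C_1$, define
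$$F_1(H)=\hat\theta(\Lambda H)\,1_{\|H\|\le C_1\sqrt r},\qquad F_0(H)=\mathbb E_g\,F_1(H+g).$$
Fix $t$, and let $\theta$ be the template closest to $x_t$. Put $\zeta=Rz_t^\circ+\Lambda g$ and $\hat\theta=\hat\theta(Rx_t^\circ+\zeta)$. By Jensen's inequality and (13),
$$\mathbb E\,1_{\mathcal E}\|F_0(H_t)-x_t\|^2\le\mathbb E\,1_{\mathcal E}\|\hat\theta-x_t\|^2+Cse^{-cr}.$$

Let $\zeta_*$ be the largest absolute inner product of $\zeta$ with the unit vectors in the directions $R(\theta_j-\theta)\ne0$, or zero if there are none. On $\mathcal E$, the vector $Rz_t^\circ$ has bounded covariance given $R$, and $\Lambda g$ has bounded covariance given $(R,Z)$. Both are conditionally Gaussian, so $\mathbb P(\mathcal E,\zeta_*>\xi)\le4Ne^{-c\xi^2}$. Minimality of $\hat\theta$ gives
$$\|R(\hat\theta-\theta)\|\le2\|R(x_t-\theta)\|+2\zeta_* .$$
By Lemma 1(i) and the inequalities of Paley–Zygmund and Chernoff, with probability at least $1-Ne^{-cr}$,
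$$\|R(\theta_j-\theta)\|^2\ge cr\|\theta_j-\theta\|^2/s\quad\text{for all }j .$$
Also $\mathbb E\|R(x_t-\theta)\|^2\lesssim r\|x_t-\theta\|^2/s$ and $\min\{1,Ne^{-cr}\}\lesssim\log(2N)/r$. Hence
$$\mathbb E\,1_{\mathcal E}\|\hat\theta-x_t\|^2\lesssim\|x_t-\theta\|^2+s\log(2N)/r .$$

In the separated case we use the distinct patches as templates, so that $x_t=\theta$. Outside the exceptional event above, $\hat\theta\ne\theta$ requires $\zeta_*\ge c\gamma\sqrt r$. The last bound then becomes $CsNe^{-c\gamma^2r}$.

**Step II: Representation by ReLU features.** The standard Gaussian density at $v\in\mathbb R^r$ equals $(2\pi)^{-r/2}\,\mathbb E\cos\langle g,v\rangle$. Therefore $F_0(H)=\mathbb E_g\,\phi_g(\langle g,H\rangle/\sqrt r)$, where
$$\phi_g(\xi)=(2\pi)^{-r/2}\int F_1(H')\cos\big(\sqrt r\,\xi-\langle g,H'\rangle\big)\,dH' .$$
The support of $F_1$ has volume at most $e^{Cr}$. So $\phi_g$ and its first two derivatives are bounded in norm by $\sqrt s\,e^{C_2r}$, for a constant $C_2$.

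Multiply $\phi_g$ by a smooth cutoff with values in $[0,1]$ and bounded first two derivatives, which equals one for $|\xi|\le C_3\sqrt r$ and zero for $|\xi|\ge C_3\sqrt r+1$. Call the product $\tilde\phi_g$. Since $|\langle g,H_t\rangle|\le\|H_t\|^2+\|g\|^2$, (13) shows that for large enough $C_3$,
$$\mathbb E\,1_{\mathcal E}\big\|\mathbb E_g\,\tilde\phi_g(\langle g,H_t\rangle/\sqrt r)-F_0(H_t)\big\|^2\le Cs\,e^{2C_2r-cC_3r}\le Cse^{-r}.$$

Since $\tilde\phi_g$ has compact support,
$$\tilde\phi_g(\xi)=\int\tilde\phi_g''(-g_0)\,\mathrm{ReLU}(g_0+\xi)\,dg_0 .$$
Let $F$ be the decoder with weights $w(g_0,g)=\sqrt{2\pi}\,e^{g_0^2/2}\,\tilde\phi_g''(-g_0)$. Then $F(h_t)=\mathbb E_g\,\tilde\phi_g(\langle g,H_t\rangle/\sqrt r)$. The weights vanish for $|g_0|\ge C_3\sqrt r+1$, so $\|F\|_\kappa^2\le e^{Cr}s$. Averaging the error bounds over $t$ completes the proof. ∎

## E Proofs of Propositions 1 and 2

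**Proof of Proposition 1.** (i) Let $X=\xi\theta^T$, where $\xi\in\{\pm1\}^m$ and $\theta\in\{\pm1\}^s$ are independent and uniform. Then $X$ has at most two distinct patches. Its entries are centered and uncorrelated, with unit variance. The best affine estimator under this prior is $Y/(1+\sigma^2)$, and its risk is $\sigma^2/(1+\sigma^2)$.

A coefficient $a$ of $X$ in an orthonormal basis satisfies $\mathbb Ea^2=1$. Applying Khintchine's inequality twice gives $\mathbb Ea^4\le9$. The best shrinkage factor for this coefficient has risk $\sigma^2a^2/(\sigma^2+a^2)$. By Cauchy–Schwarz,
$$\mathbb E\frac{a^2}{\sigma^2+a^2}\ge\frac{(\mathbb Ea^2)^2}{\mathbb E\,a^2(\sigma^2+a^2)}\ge\frac1{\sigma^2+9}.$$

(ii) Fill $\min\{N-1,m\}$ patches with independent random signs, and set all other pixels to zero. Alternatively, do so with the first $\min\{\lfloor\log_2N\rfloor,s\}$ pixels of every patch. Both priors are supported on signals with $\Delta_N=0$. Each random pixel contributes the Bayes risk of estimating one sign in Gaussian noise, which is a positive constant. The larger of the two resulting bounds gives the claim. ∎

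**Proof of Proposition 2.** Since $\operatorname{tr}K=\frac12\sum_t\|h_t\|^2=m$, we have $0\preceq S_\tau\preceq I$ and
$$\operatorname{tr}S_\tau^2\le\operatorname{tr}S_\tau\le\tau/2,\qquad\|(I-S_\tau)K^{1/2}\|^2\le m/\tau .$$
The matrix $\mathsf F$ with rows $F(h_t)$ can be written as $K^{1/2}\mathsf A$ with $\|\mathsf A\|_F\le\|F\|_\kappa$. Therefore
$$\|S_\tau Y-X\|_F\le\|X-\mathsf F\|_F+\sqrt{m/\tau}\,\|F\|_\kappa+\|S_\tau Z\|_F.\tag{14}$$
Let $\Pi$ be the orthogonal projection onto the row space of $P$. The codes, and hence $S_\tau$, depend on $Z$ only through $Z\Pi$. Given $P$, the matrix $Z(I-\Pi)$ is independent of $Z\Pi$. Thus
$$\mathbb E\|S_\tau Z\|_F^2=\mathbb E\|S_\tau Z\Pi\|_F^2+\mathbb E\|S_\tau Z(I-\Pi)\|_F^2\le\sigma^2mr+\sigma^2s\tau/2 .$$
Square (14), take expectations, and divide by $n=ms$. ∎
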